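\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools, mathrsfs}
\let\labelindent\relax
\usepackage{enumitem}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\PE}{PE}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}

\title{\LARGE \bf The exceptional initial states of Willems' fundamental lemma:\\
Dimension, resonance, and feedback in the SISO case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input that violates Willems' excitation condition may give informative data from all initial states outside an exceptional set. We ask how large this set is and what it takes to remove it. For noise-free, controllable and observable single-input-single-output systems of order \(n\) and windows of length \(L\geq n\), we determine its dimension for every system, input, and data length \(T\). If the maximum excitation order of the input is \(r\), the set has measure zero if and only if \(r\geq L\) and \(T\geq 2L+n-1\). It is empty if and only if \(r\geq L+n_0\) and \(T\geq r+L+n-1\), where \(n_0\) counts the poles with which the input does not resonate. This gives the exact length of the shortest offline experiment that is informative from all initial states, for any family of such systems. We also show that, at the minimum length \(2L+n-1\), no continuous output feedback removes the exceptional set for all stable systems of order \(n\) if \(L\leq 2n\), whereas polynomial feedback does if \(L\geq 3n+1\).
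\end{abstract}

\section{Introduction}
Much of data-driven control replaces a model by the span of the length-\(L\) windows of one measured trajectory. The data is called informative when this span contains every window that the system can produce. For a controllable system of order \(n\), Willems' fundamental lemma~\cite{willems} guarantees informativity from every initial state if the input is persistently exciting (PE) of order \(L+n\). With a single input, this takes \(2L+2n-1\) samples. For \(L\geq n\), counting columns gives the smaller lower bound \(2L+n-1\).

Several works explain the difference. Excitation of order \(L+n\) is necessary if one input must serve all controllable systems~\cite{universal}. For identification from state data, the corresponding condition remains necessary over open families of single-input systems~\cite{prior}. Markovsky, Prieto-Araujo, and D\"orfler~\cite{markovsky} traced the need for extra excitation to special initial states, described by a Sylvester equation. Online designs~\cite{online,shortest} avoid the extra samples by testing the measured data before choosing the next input.

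Yang and Lee~\cite{yanglee} took the input from an autonomous signal generator of dimension \(N_g\). They proved that, if \(N_g\geq L\), the data length is at least \(N_g+L+n-1\), and the generator shares no eigenvalue with the system, then the initial states with uninformative data form a set of measure zero. This makes the exceptional set an object in its own right, and raises the following question.
\begin{quote}\itshape
How large is the exceptional set, and can it be removed without paying for Willems' condition?
\end{quote}

The answer depends on resonance, which is excluded in~\cite{yanglee} and in the single-input converse~\cite[Proposition~9]{universal}. Each pole that the generator shares with the system saves one order of excitation and one sample. At the minimum length, the exceptional set is empty only if the input resonates with every pole, in analogy with the internal model principle~\cite{francis}.

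For single-input-single-output (SISO) systems and \(L\geq n\), our contributions are as follows.
\begin{enumerate}[label=(\alph*)]
\item We find the dimension of the exceptional set for every system, input, and data length. This yields necessary and sufficient conditions for informativity from almost all initial states, and from all of them (Section~IV).
\item We characterize the inputs that serve a prescribed family of systems of order \(n\), and find their minimum length (Section~IV). This settles, in the present setting, a problem left open in~\cite{universal}.
\item We show that a generator driven continuously by the output cannot serve all stable systems of order \(n\) at the minimum length if \(L\leq2n\), but can if \(L\geq3n+1\) (Section~V).
\end{enumerate}

Section~II fixes the setting, and Section~III reduces informativity to a divisibility test. Section~VI treats continuous time, and Section~VII concludes.

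\textit{Notation:}
Polynomials are real. \(\Pol_k\) is the space of polynomials of degree less than \(k\), with \(\Pol_k=\{0\}\) for \(k\leq0\). We identify \(f\in\Pol_k\) with its coefficient row \([f_0\ \cdots\ f_{k-1}]\). Rational functions are expanded in decreasing powers of \(z\), and \(\deg\) is the largest exponent that occurs, with \(\deg0=-\infty\). We write \(g\mid f\) if \(g\) divides \(f\). The sequence \(u(0),\ldots,u(T-1)\) is denoted by \(u_{[0,T-1]}\), or simply \(u\), and \(H_k(u)\) is its \(k\times(T-k+1)\) Hankel matrix. \(\PE(u)\) is the largest \(k\leq T\) for which \(H_k(u)\) has full row rank, and is \(0\) if there is none. The dimension of a set is its dimension as a real semialgebraic set.

\section{Preliminaries}
Consider a controllable and observable SISO system
\begin{equation}\label{eq:sys}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)\in\R^n,\\
y(t)&=Cx(t)+Du(t),
\end{aligned}
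\end{equation}
with \(n\geq1\). Let \(a(z)=\det(zI-A)\), \(1\leq L\leq T\), and \(K=L+n\).

\subsection{Informative data and the exceptional set}
The data \((u_{[0,T-1]},y_{[0,T-1]})\) is \emph{informative for \(L\)} if its input--output windows of length \(L\) span the space of all such windows of~\eqref{eq:sys}. Define
\[
\mathscr D\coloneqq\begin{bmatrix}H_L(u)\\ x(0)\ \cdots\ x(T-L)\end{bmatrix}\in\R^{K\times(T-L+1)}
\]
and the \emph{exceptional set} of the input \(u\),
\[
E\coloneqq\{x(0)\in\R^n:\rank\mathscr D<K\}.
\]
Since \(\mathscr D\) is affine in \(x(0)\), the set \(E\) is algebraic.

An input--output window is a linear function of the input window and the state at its start. By observability, this function is injective for \(L\geq n\). Hence, for \(L\geq n\), the data is informative if and only if \(x(0)\notin E\). For \(L<n\), the condition \(x(0)\notin E\) is still sufficient, and it is the exact condition when the whole state is measured. Our statements about \(E\) hold for every \(L\geq1\).

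\subsection{Known results}
A signal generator is an autonomous system
\[
w(t+1)=S_gw(t)\in\R^{N_g},\qquad u(t)=L_gw(t).
\]
We call it \emph{minimal} if \((L_g,S_g)\) is observable and \((S_g,w(0))\) is controllable. Equivalently, \(\sum_{t\geq0}u(t)z^{-t-1}\), written in lowest terms, has denominator \(\det(zI-S_g)\). Every nonzero strictly proper rational function arises in this way.

\begin{proposition}[\cite{willems}, {\cite[Lemma~1]{yanglee}}]\label{prop:known}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If \(\PE(u)\geq L+n\), then \(E=\emptyset\).
\item If \(u\) is the response of a minimal generator and \(T\geq2N_g-1\), then \(\PE(u)=N_g\).
\end{enumerate}
\end{proposition}

\section{A polynomial description of inputs and data}
\subsection{The two annihilators of an input}
A long response of a generator is described by one polynomial. An arbitrary finite input requires two. Put
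\[
r\coloneqq\PE(u),\quad s\coloneqq T+1-r,\quad U\coloneqq\sum_{t=0}^{T-1}u(t)z^{-t-1},
\]
so that \(r\leq s\). For a pair of polynomials \((f,\hat f)\), let
\[
\omega(f,\hat f)\coloneqq\max\{\deg f,\ \deg(fU-\hat f)+T+1\}.
\]
The next lemma is a form of the classical kernel structure of Hankel matrices~\cite{heinig}. We prove the version that we need.

\begin{lemma}\label{lem:input}
There are polynomials \(p,\hat p,q,\hat q\) with \(p\neq0\) and \(p\hat q-q\hat p=1\) such that
\begin{equation}\label{eq:degree}
\omega(\alpha p+\beta q,\alpha\hat p+\beta\hat q)=\max\{\deg\alpha+r,\deg\beta+s\}
\end{equation}
for all polynomials \(\alpha,\beta\). For \(1\leq k\leq T\), the map \((\alpha,\beta)\mapsto\alpha p+\beta q\) is a bijection from \(\Pol_{k-r}\times\Pol_{k-s}\) onto the left kernel of \(H_k(u)\).
\end{lemma}
\begin{proof}
The number \(\omega(f,\hat f)\) is the degree of the polynomial row
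\[
\begin{bmatrix}f&\hat f\end{bmatrix}\begin{bmatrix}1&z^{T+1}U\\0&-z^{T+1}\end{bmatrix}.
\]
Lemma~\ref{lem:reduce} in the Appendix gives \(p\hat q-q\hat p=1\) and~\eqref{eq:degree}, with some \(r'\leq s'\) in place of \(r,s\), where \(r'+s'=T+1\). In particular, \((p,\hat p)\) and \((q,\hat q)\) form a basis of \(\R[z]^2\).

For \(f\in\Pol_k\), the entries of \(fH_k(u)\) are the coefficients of \(z^{-1},\ldots,z^{-(T-k+1)}\) in \(fU\). They vanish if and only if \(\omega(f,\hat f)<k\) for some \(\hat f\), which must then be the polynomial part of \(fU\). This proves the description of the kernel with \(r',s'\). The kernel is nonzero exactly when \(k>r'\), and \(r'\leq T\), so \(r'=r\) and \(s'=s\). Finally, \(p=0\) would give \(\omega(p,\hat p)\geq T+1>r\).
\end{proof}

If \(T\geq2r\), then \(p\) spans the left kernel of \(H_{r+1}(u)\). For the response of a minimal generator with \(T\geq2N_g\), Proposition~\ref{prop:known}(b) and the Cayley--Hamilton theorem therefore show that \(p\) is a scalar multiple of \(\det(zI-S_g)\). If \(T=2r-1\), we fix any choice in Lemma~\ref{lem:input}.

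We call a pole of~\eqref{eq:sys} \emph{resonant} if it is a root of \(p\). Let \(a^\circ\) be the monic divisor of \(a\) of largest degree that is coprime to \(p\), and put
\[
n_0\coloneqq\deg a^\circ.
\]
Thus \(n_0\) is the number of nonresonant poles, counted with multiplicity. A simple root of \(p\) suffices to make a repeated pole resonant.

\subsection{A divisibility test for exceptional states}
By controllability, \(x(0)=\pi(A)B\) for a unique \(\pi\in\Pol_n\). Define
\[
P\coloneqq p\pi+\hat p,\qquad Q\coloneqq q\pi+\hat q.
\]
For every initial state,
\begin{equation}\label{eq:bezout}
pQ-qP=1.
\end{equation}

We use the scalar variable of the controller canonical form. Let \(C_v\) be the row with \(C_vA^iB=0\) for \(0\leq i<n-1\) and \(C_vA^{n-1}B=1\). Extend \(u\) by zero and put \(v=C_vx\). Since \(C_v(zI-A)^{-1}A^iB=z^i/a\) for \(0\leq i<n\), we have
\begin{equation}\label{eq:V}
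V\coloneqq\sum_{t\geq0}v(t)z^{-t-1}=\frac{\pi+U}{a}.
\end{equation}
Below, \(H_K(v)\) means \(H_K(v_{[0,T+n-1]})\).

\begin{lemma}\label{lem:test}
Let \(T\geq K\). Then \(\rank\mathscr D=\rank H_K(v)\), and the left kernel of \(H_K(v)\) consists of the polynomials \(\alpha p+\beta q\) such that
\begin{equation}\label{eq:test}
(\alpha,\beta)\in\Pol_{K-r}\times\Pol_{K-s},\qquad a\mid\alpha P+\beta Q.
\end{equation}
Hence \(x(0)\in E\) if and only if~\eqref{eq:test} has a nonzero solution.
\end{lemma}
\begin{proof}
We have \(v(t+i)=C_vA^ix(t)\) for \(0\leq i<n\). These values determine \(x(t)\), because the matrix \([C_vA^{i+j}B]_{i,j=0}^{n-1}\) is anti-triangular with unit antidiagonal. By~\eqref{eq:V}, \(u(t)=\sum_{i=0}^na_iv(t+i)\), where \(a_n=1\). Thus \(\mathscr D\) and \(H_K(v)\) differ by an invertible left factor.

A polynomial \(f\in\Pol_K\) is in the left kernel of \(H_K(v)\) if and only if \(\deg(fV-e)\leq L-T-2\) for some polynomial \(e\). After multiplication by \(a\), this reads
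\[
\deg(fU-\hat f)\leq K-T-2,\qquad \hat f=ae-f\pi.
\]
So \(f\) is in the kernel if and only if some \(\hat f\) satisfies \(\omega(f,\hat f)<K\) and \(a\mid f\pi+\hat f\). Now apply Lemma~\ref{lem:input}.
\end{proof}

\section{The exceptional set}
\subsection{Main result}
An experiment can exceed the obvious requirements \(r\geq L\) and \(T\geq2L+n-1\) in excitation or in length. The size of \(E\) is governed by the smaller surplus. Define
\[
c\coloneqq1+\min\{r-L,\ T-(2L+n-1)\}.
\]

\begin{theorem}\label{thm:main}
For every system~\eqref{eq:sys} and every input \(u_{[0,T-1]}\), the following hold.
\begin{enumerate}[label=(\alph*)]
\item If \(c\leq0\), then \(E=\R^n\).
\item If \(c\geq1\) and \(T<r+L+n-1\), then \(E\) is nonempty and \(\dim E=n-c\).
\item If \(c\geq1\) and \(T\geq r+L+n-1\), then
\begin{equation}\label{eq:union}
E=\bigcup_g\{\pi(A)B:\ \pi\in\Pol_n,\ g\mid p\pi+\hat p\},
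\end{equation}
where \(g\) ranges over the monic divisors of \(a^\circ\) with \(\deg g\geq c\). The set indexed by \(g\) is an affine subspace of codimension \(\deg g\). Thus \(E=\emptyset\) if \(n_0<c\). If \(n_0\geq c\), then \(\dim E=n-c\), unless \(c\) is odd and \(a^\circ\) has no real root, in which case \(\dim E=n-c-1\).
\end{enumerate}
\end{theorem}

In particular, \(E\) always has codimension at least \(c\). The case \(c=1\) gives measure zero, and \(c=n+1\) gives Willems' lemma. For a generator and a system with simple poles, \eqref{eq:union} says that the experiment fails exactly when at least \(c\) nonresonant modes start in steady state.

The next two corollaries are immediate.

\begin{corollary}[Almost all initial states]\label{cor:ae}
If \(r\geq L\) and \(T\geq2L+n-1\), then \(E\) has Lebesgue measure zero. Otherwise, \(E=\R^n\).
\end{corollary}

This removes the generator and nonresonance assumptions from~\cite[Theorem~1(b)]{yanglee} and closes the gap in data length noted there. For example, independent uniform samples have \(r=\lfloor(T+1)/2\rfloor\) almost surely~\cite[Lemma~2]{yanglee}. The length condition of~\cite{yanglee} then requires \(T\geq2L+2n-2\), whereas \(2L+n-1\) samples suffice.

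\begin{corollary}[All initial states]\label{cor:all}
\(E=\emptyset\) if and only if
\begin{equation}\label{eq:all}
r\geq L+n_0\quad\text{and}\quad T\geq r+L+n-1.
\end{equation}
For \(T=2L+n-1\), this holds if and only if \(r=L\) and every pole is resonant.
\end{corollary}

Corollary~\ref{cor:all} is a necessary and sufficient form of the fundamental lemma for a given system. An input serves a family of systems exactly when~\eqref{eq:all} holds for each member, which leads to the following design rule.

\begin{corollary}[Shortest offline experiment]\label{cor:family}
Let \(\mathcal F\) be a nonempty family of systems~\eqref{eq:sys} of order \(n\). Let \(\nu\geq0\) be the least integer for which there is a set \(\Lambda\subset\mathbb C\), closed under conjugation and with at most \(L+\nu\) elements, such that each member of \(\mathcal F\) has at most \(\nu\) poles outside \(\Lambda\), counted with multiplicity. Then the shortest input with \(E=\emptyset\) for every member of \(\mathcal F\) has length
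\[
2L+n-1+\nu.
\]
\end{corollary}
\begin{proof}
If an input satisfies~\eqref{eq:all} for every member, the roots of \(p\) show that \(\nu\leq r-L\). Hence \(T\geq2L+n-1+\nu\).

Conversely, take a minimal generator of dimension \(L+\nu\) whose spectrum contains \(\Lambda\), and let \(T=2L+n-1+\nu\). Since \(\nu\leq n\), Proposition~\ref{prop:known}(b) gives \(r=L+\nu\). If \(\nu<n\), then \(T\geq2r\), so \(p\) vanishes on \(\Lambda\) and \(n_0\leq\nu\). If \(\nu=n\), the inequality \(n_0\leq\nu\) is automatic. Thus~\eqref{eq:all} holds.
\end{proof}

For instance, knowing only that the system has \(m\) integrators, or \(m\) poles at the origin, shortens the experiment by exactly \(m\) samples.

\begin{remark}
At a fixed length, more excitation can be harmful. Take the two-step delay \(a=z^2\), with \(L=2\) and \(T=5\), so that \(v(t+2)=u(t)\). The input \((0,1,0,0,0)\) has \(r=2\) and \(p=z^2\), and it gives \(\det H_4(v)=1\) from every initial state. The input \((0,0,1,0,0)\) has \(r=3\), but it gives \(\det H_4(v)=-v(0)\), so \(E\) is a line. An input of the first kind appears in~\cite[Example~2]{universal}. Corollary~\ref{cor:all} identifies all such examples.
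\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
If \(c\leq0\), then \(H_L(u)\) has dependent rows or \(\mathscr D\) has fewer than \(K\) columns. This proves (a). From now on \(c\geq1\), so \(T\geq K\) and Lemma~\ref{lem:test} applies. Put \(d_1=K-r\) and \(d_2=K-s\), so that \(d_1\geq d_2\).

\emph{Proof of (c).} Here \(d_2\leq0\), \(c=r-L+1\), and \(d_1=n-c+1\). Condition~\eqref{eq:test} asks for a nonzero \(\alpha\) of degree at most \(n-c\) with \(a\mid\alpha P\). Such an \(\alpha\) exists if and only if
\[
\deg\gcd(a,P)\geq c.
\]
By~\eqref{eq:bezout}, \(P\) is coprime to \(p\), so \(\gcd(a,P)\) divides \(a^\circ\). This proves~\eqref{eq:union}. If \(g\mid a^\circ\), then \(p\) is invertible modulo \(g\), and the condition \(g\mid P\) prescribes the remainder of \(\pi\) modulo \(g\). It therefore defines an affine subspace of codimension \(\deg g\). The real divisors of \(a^\circ\) have all degrees from \(0\) to \(n_0\) if \(a^\circ\) has a real root, and all even degrees in that range otherwise. This gives the stated dimensions.

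\emph{Proof of (b).} Here \(d_2\geq1\), \(c=T-2L-n+2\), and
\[
d_1+d_2-1=n-c<n.
\]
We use the fact that semialgebraic maps do not increase dimension, and that injective ones preserve it~\cite[Theorem~2.8.8]{bcr}.

For the upper bound, let \((\alpha,\beta)\neq0\) solve~\eqref{eq:test}. Write \((\alpha,\beta)=\gamma\,(\alpha_1,\beta_1)\) with \(\alpha_1,\beta_1\) coprime, and put \(g=\gcd(a,\gamma)\) and \(j=\deg g\). Then \(j<d_1\), the pair \((\alpha_1,\beta_1)\) lies in \(\Pol_{d_1-j}\times\Pol_{d_2-j}\), and
\[
(a/g)\mid f\pi+\hat f,\qquad (f,\hat f)\coloneqq\alpha_1(p,\hat p)+\beta_1(q,\hat q).
\]
The polynomials \(f,\hat f\) are coprime, since \(p\hat q-q\hat p=1\). A common factor of \(f\) and \(a/g\) would divide \(\hat f\), so \(f\) is coprime to \(a/g\). Hence the remainder of \(\pi\) modulo \(a/g\) is a rational function of \((\alpha_1,\beta_1)\) that is unchanged by scaling this pair. Normalizing the pair leaves at most \(d_1+d_2-j-1\) parameters. The quotient of \(\pi\) by \(a/g\) lies in \(\Pol_j\) and adds \(j\) more. There are finitely many choices of \(g\), so \(\dim E\leq d_1+d_2-1\).

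For the lower bound, consider the affine space of pairs with \(\alpha\) monic of degree \(d_1-1\) and \(\beta\in\Pol_{d_2}\). It has dimension \(d_1+d_2-1\). Let \(\Omega\) be the open subset on which
\[
\gcd(\alpha,\beta)=1,\qquad\gcd(\alpha p+\beta q,a)=1.
\]
It is nonempty. Indeed, if \(\alpha\) is coprime to \(a\), then \(\alpha p\) and \(q\) do not vanish together at any root of \(a\), so all but finitely many constants \(\beta\) qualify.

Each pair in \(\Omega\) solves~\eqref{eq:test} for exactly one \(\pi\), which defines a semialgebraic map \(\Omega\to E\). This map is injective by the usual uniqueness argument for rational interpolants of low degree~\cite{antoulas}. If \((\alpha,\beta)\) and \((\tilde\alpha,\tilde\beta)\) give the same \(\pi\), then \(a\) divides both \(\Delta P\) and \(\Delta Q\), where \(\Delta=\alpha\tilde\beta-\tilde\alpha\beta\). By~\eqref{eq:bezout}, \(a\mid\Delta\). Since \(\deg\Delta\leq d_1+d_2-2<n\), we get \(\Delta=0\). Both pairs are coprime with monic first entries, so they coincide. Thus \(\dim E\geq d_1+d_2-1\). \hfill\(\square\)

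\section{Signal generators driven by the output}
Let \(L\geq n\) and \(T=2L+n-1\) throughout this section. By Corollary~\ref{cor:all}, an offline design of this length must know the poles in order to remove \(E\). We now let the generator observe the output instead:
\begin{equation}\label{eq:fb}
u(0)=\phi_0,\qquad u(t)=\phi_t(y(0),\ldots,y(t-1)).
\end{equation}
We call~\eqref{eq:fb} \emph{continuous} if each \(\phi_t:\R^t\to\R\) is continuous. This includes every generator \(w(t+1)=F_t(w(t),y(t))\), \(u(t)=G_t(w(t))\) with fixed \(w(0)\) and continuous \(F_t,G_t\), whatever its dimension. We call~\eqref{eq:fb} \emph{universal} if the closed-loop data is informative for every Schur stable system~\eqref{eq:sys} of order \(n\) and every initial state.

For \(L>n\), the online design of~\cite{online} attains this length by branching on exact linear-dependence tests. The next theorem shows that, for short windows, some discontinuity is unavoidable.

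\begin{theorem}\label{thm:fb}
Let \(L\geq n\) and \(T=2L+n-1\).
\begin{enumerate}[label=(\alph*)]
\item If~\eqref{eq:fb} is continuous and universal, then the input \(u^0(t)\coloneqq\phi_t(0,\ldots,0)\) satisfies
\[
n+1\leq\PE(u^0)\leq L-n.
\]
In particular, no such generator exists for \(L\leq2n\).
\item If \(L\geq3n+1\), there is a universal generator~\eqref{eq:fb} in which every \(\phi_t\) is a polynomial.
\end{enumerate}
\end{theorem}

Part (a) covers the window \(L=n+1\) used for identification. In that case, \(3n+1\) samples suffice from almost all initial states~\cite[Corollary~2]{yanglee}, but no continuous feedback makes them suffice for all stable systems and initial states. Part (a) also shows that a continuous universal generator fails on the system \(y\equiv0\). So if \(n\) is only an upper bound on the order, and order zero is allowed, the obstruction holds for every \(L\geq n\).

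The proof of (a) uses the inertia of a Hankel matrix as a topological invariant, an idea due to Brockett~\cite{brockett}. We write \(\iota_+(M)\) and \(\iota_-(M)\) for the numbers of positive and negative eigenvalues of a symmetric matrix \(M\).

\begin{proof}[Proof of Theorem~\ref{thm:fb}(a)]
Let \(r,s,p,\hat p,U\) refer to \(u^0\). Fix a controllable pair \((A,B)\) with distinct poles \(\lambda_1,\ldots,\lambda_n\in(-1,1)\), none of which is a root of \(p\). Let \(\pi^*\in\Pol_n\) satisfy \(a\mid p\pi^*+\hat p\).

\emph{Lower bound.} Suppose that \(r\leq n\). Since \(\deg p\leq r\), the output \(y(t)=\sum_ip_iv(t+i)\) has the form \(Cx(t)+Du(t)\). The transfer function \(p/a\) is in lowest terms, so the system is observable. Apply \(u^0\) from \(\pi^*(A)B\). Then \(y(t)\) is the coefficient of \(z^{-t-1}\) in
\[
pV=\frac{p\pi^*+\hat p}{a}+\frac{pU-\hat p}{a}.
\]
The first term is a polynomial. The second has degree at most \(r-T-1-n\leq-T-1\). Hence \(y_{[0,T-1]}=0\), so this trajectory is also the closed-loop one. It is not informative, a contradiction.

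\emph{Upper bound.} Now take the output \(y=\varepsilon v\), which is observable for \(\varepsilon\neq0\). Parametrize the initial states by \(\xi\in\R^n\), where
\[
\frac{\pi}{a}=\sum_{j=1}^n\frac{\xi_j}{z-\lambda_j}.
\]
Let \(M_\varepsilon(\xi)\) be the closed-loop value of \(H_K(v)\). It is a symmetric \(K\times K\) matrix and is continuous in \((\varepsilon,\xi)\in\R\times\R^n\).

For fixed \(\varepsilon\neq0\), universality makes \(M_\varepsilon(\xi)\) nonsingular for all \(\xi\), so its inertia does not depend on \(\xi\). Nonzero eigenvalues keep their signs under small perturbations. Letting \(\varepsilon\to0\) with \(\xi,\xi'\) fixed, we obtain
\begin{equation}\label{eq:inertia}
\iota_+(M_0(\xi))+\iota_-(M_0(\xi'))\leq K\quad\text{for all }\xi,\xi'.
\end{equation}
For \(\varepsilon=0\), the input is \(u^0\). Hence~\eqref{eq:V} gives, for \(f\in\Pol_K\),
\begin{equation}\label{eq:form}
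fM_0(\xi)f^\top=fM_0(0)f^\top+\sum_{j=1}^n\xi_jf(\lambda_j)^2.
\end{equation}

Suppose that \(r>L\). By Theorem~\ref{thm:main}(b), \(M_0(\xi)\) is singular on a nonempty set of measure zero. Take \(\eta\) in this set, and take \(\xi,\xi'\) outside it with \(\xi'<\eta<\xi\) componentwise. By~\eqref{eq:form}, \(M_0(\xi')\preceq M_0(\eta)\preceq M_0(\xi)\). The outer matrices are nonsingular, so
\[
\begin{aligned}
\iota_+(M_0(\xi))&\geq K-\iota_-(M_0(\eta)),\\
\iota_-(M_0(\xi'))&\geq K-\iota_+(M_0(\eta)).
\end{aligned}
\]
The right-hand sides add up to \(2K-\rank M_0(\eta)>K\), contrary to~\eqref{eq:inertia}. Thus \(r\leq L\).

Let \(\xi^*\) correspond to \(\pi^*\), and put \(M^*=M_0(\xi^*)\). Since \(K-r\geq n\), Lemma~\ref{lem:test} shows that \(p\Pol_n\) lies in the kernel of \(M^*\). Since \(r\leq L\leq s\), Lemma~\ref{lem:input} gives
\[
\rank M^*\geq\rank H_L(u^0)=r.
\]
Choose a subspace \(W\) of dimension \(\iota_+(M^*)\) on which \(M^*\) is positive definite. Let \(\mathbf 1\) be the vector of ones. For \(f=f^++f^0\in W\oplus p\Pol_n\),
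\[
fM_0(\xi^*+\mathbf 1)f^\top=f^+M^*(f^+)^\top+\sum_{j=1}^nf(\lambda_j)^2.
\]
This is nonnegative, and it is zero only if \(f^+=0\) and \(f^0/p\in\Pol_n\) vanishes at all \(n\) poles, that is, only if \(f=0\). Therefore \(\iota_+(M_0(\xi^*+\mathbf 1))\geq\iota_+(M^*)+n\). In the same way, \(\iota_-(M_0(\xi^*-\mathbf 1))\geq\iota_-(M^*)+n\). Now~\eqref{eq:inertia} gives \(r+2n\leq L+n\).
\end{proof}

For (b), we begin with a fixed probing signal, read off the poles, and continue the input so that the whole record is the response of a resonant generator of dimension \(L\).

\begin{proof}[Proof of Theorem~\ref{thm:fb}(b)]
Let \(\rho=z^{2n+1}-1\). For a Schur stable monic \(a\) of degree \(n\), let \(\mu\in\Pol_n\) be the inverse of \(\rho\) modulo \(a\). For \(\varepsilon\neq0\), put
\[
\alpha=z^{L-3n-1}a-\varepsilon\mu,\qquad f=\rho\alpha+\varepsilon.
\]
Then \(f\) is monic of degree \(L\), divisible by \(a\), and coprime to \(\alpha\). Define the input by
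\begin{equation}\label{eq:tuned}
\sum_{t\geq0}u(t)z^{-t-1}=\frac{\alpha}{f}=\frac1\rho-\frac{\varepsilon}{\rho f}.
\end{equation}
It is the response of a minimal generator of dimension \(L\). Since \(T\geq2L\), we have \(r=L\) and \(n_0=0\). By Corollary~\ref{cor:all}, this input is informative from every initial state, for every \(\varepsilon\neq0\).

It remains to produce~\eqref{eq:tuned} by polynomial feedback. Its last term affects only the times \(t\geq L+2n>4n\). So \(u_{[0,4n]}\) does not depend on \(a\) or \(\varepsilon\), and it is PE of order \(2n+1\). Stack \(H_{n+1}(u_{[0,4n]})\) on the first \(n\) rows of \(H_{n+1}(y_{[0,4n]})\) to form a matrix \(Z\). By Proposition~\ref{prop:known}(a) and observability, \(Z\) has full row rank. If the transfer function is \(b/a\), the remaining output row equals
\[
\begin{bmatrix}b_0&\cdots&b_n&-a_0&\cdots&-a_{n-1}\end{bmatrix}Z.
\]
Thus the coefficients of \(a\) are fixed rational functions of \(y_{[0,4n]}\), with denominator \(\det ZZ^\top\). Those of \(\mu\) are rational functions of the coefficients of \(a\), with the resultant of \(a\) and \(\rho\) as denominator. All these coefficients therefore have a common polynomial denominator \(\delta(y_{[0,4n]})\) that is nonzero for every stable system~\eqref{eq:sys} of order \(n\) and every initial state.

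Each coefficient in the expansion of \(\varepsilon/(\rho f)\) is \(\varepsilon\) times a polynomial in \(\varepsilon\) and the coefficients of \(a\) and \(\mu\). Choose \(\varepsilon=\delta^m\), with \(m\) large enough to clear the denominators for all \(t<T\). Then each \(u(t)\) with \(4n<t<T\) is a polynomial in \(y_{[0,4n]}\), as required.
\end{proof}

\section{The exceptional set in continuous time}
Consider \(\dot x=Ax+Bu\), with \((A,B)\) controllable and \(u\) a smooth scalar input on \([0,T]\), where \(T>0\). Let \(E_{\mathrm{ct}}\) be the set of initial states for which the vectors
\[
\big(u(t),\dot u(t),\ldots,u^{(L-1)}(t),x(t)\big),\qquad0<t<T,
\]
fail to span \(\R^K\). For an observable output and \(L\geq n\), these are the states from which the input--output jets are not informative in the sense of~\cite[Section~V]{yanglee}.

Let \(p\) be the monic polynomial of least degree \(r\) with \(p(\frac{d}{dt})u=0\), and set \(r=\infty\) if there is none. If \(r<\infty\), the analytic continuation of \(u\) has Laplace transform \(\hat p/p\) in lowest terms, and we define \(a^\circ\) and \(n_0\) as before.

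\begin{theorem}
If \(r<L\), then \(E_{\mathrm{ct}}=\R^n\). If \(r=\infty\), then \(E_{\mathrm{ct}}=\emptyset\). Otherwise, \(E_{\mathrm{ct}}\) is the set~\eqref{eq:union} with \(c=r-L+1\), and it is empty if and only if \(r\geq L+n_0\).
\end{theorem}
\begin{proof}
For \(v=C_vx\), we have \(v^{(i)}=C_vA^ix\) for \(i<n\) and \(a(\frac{d}{dt})v=u\). As in Lemma~\ref{lem:test}, \(x(0)\in E_{\mathrm{ct}}\) if and only if \(f(\frac{d}{dt})v=0\) for some nonzero \(f\in\Pol_K\). Such an \(f\) also annihilates \(u\), which settles the case \(r=\infty\).

If \(r<\infty\), then \(v\) has Laplace transform \(P/(ap)\), where \(P=p\pi+\hat p\) is coprime to \(p\). The least degree of an annihilator of \(v\) is therefore \(n+r-\deg\gcd(a,P)\). It is less than \(K\) exactly when \(\deg\gcd(a,P)\geq r-L+1\). We conclude as in Theorem~\ref{thm:main}(c).
\end{proof}

\section{Conclusion}
For SISO systems and \(L\geq n\), we have determined the dimension of the set of initial states from which a given input produces uninformative data. Willems' lemma and the relaxation of Yang and Lee are the two ends of one codimension bound. Below Willems' condition, an offline input removes the exceptional set only through resonance.

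At the minimum length, continuous feedback cannot serve all stable systems of order \(n\) if \(L\leq2n\), and it can if \(L\geq3n+1\). We have not decided the range \(2n<L\leq3n\). Our results concern exact rank, and the conditioning of the data near the exceptional set or near resonance remains to be studied.

\appendix
The following is the standard row reduction of polynomial matrices~\cite{forney}. The degree of a row is the largest degree of its entries.

\begin{lemma}\label{lem:reduce}
Let \(M\in\R[z]^{2\times2}\) with \(\det M\neq0\). There is \(R\in\R[z]^{2\times2}\) with \(\det R=1\) such that the rows \(m_1,m_2\) of \(RM\) have degrees \(r'\leq s'\) with \(r'+s'=\deg\det M\), and
\[
\deg(\alpha m_1+\beta m_2)=\max\{\deg\alpha+r',\deg\beta+s'\}
\]
for all polynomials \(\alpha,\beta\).
\end{lemma}
\begin{proof}
Choose \(R\) with \(\det R=1\) to minimize the sum of the row degrees. Exchanging the rows and changing one sign if necessary, assume \(r'\leq s'\). If the leading coefficient vectors of \(m_1\) and \(m_2\) were dependent, subtracting a scalar multiple of \(z^{s'-r'}m_1\) from \(m_2\) would lower the sum. They are therefore independent, so the leading terms cancel neither in \(\det(RM)\) nor in \(\alpha m_1+\beta m_2\).
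\end{proof}

\end{document}
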